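\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.95cm,right=2.95cm,top=2.8cm,bottom=2.8cm]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Leb}{\mathcal{L}^d}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Convergence of semi-discrete transport densities]
{On the $L^{p,q}$ convergence of semi-discrete transport densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $L^{p,q}$ estimates on the transport density $\sigma$ are proved by approximating the target with finitely atomic measures and taking a weak limit of the corresponding densities $\sigma_n$. We ask whether this limit is strong. It never is when the target is absolutely continuous and different from the source, however the atoms are chosen. We characterize the targets for which it is strong, compute the limit distribution of $\sigma_n$, and bound $\lim_n\|\sigma_n-\sigma\|_{L^1}$ from both sides in terms of the geometry of the transport rays.
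\end{abstract}
\maketitle

\section{Introduction}
Let $\Omega\subset\mathbb{R}^d$, $d\geq2$, be a compact convex set with non-empty interior, and consider two probability measures $\mu=f\cdot\Leb$ and $\nu$ on $\Omega$. Monge's problem asks for the cheapest way to move $\mu$ onto $\nu$ when the price per unit mass is the distance travelled. In Kantorovich's formulation it reads
$$\mbox{(KP)}\qquad\min\left\{\int_{\Omega\times\Omega}|x-y|\dd\gamma:\ \gamma\geq0\mbox{ has marginals $\mu$ and $\nu$}\right\}.$$
The dual problem is to maximize $\int u\dd(\mu-\nu)$ among $1$-Lipschitz functions, and its solutions are the \emph{Kantorovich potentials}. Given one of them, a plan is optimal exactly when it is concentrated on the pairs with $u(x)-u(y)=|x-y|$. Mass therefore travels along the \emph{transport rays}, the maximal non-degenerate segments on which $u$ decreases with unit slope.

The traffic created by an optimal plan $\gamma$ is recorded by the \emph{transport density}
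\begin{equation}\label{def}
\sigma=\int_{\Omega\times\Omega}\Haus^1|_{[x,y]}\dd\gamma(x,y).
\end{equation}
It is the coefficient in the equation $-\nabla\cdot(\sigma\nabla u)=\mu-\nu$ studied by Evans and Gangbo \cite{EG}, and the intensity of the optimal flow in Beckmann's problem (see \cite{Sbook}). Since $\mu\ll\Leb$, it is an $L^1$ function which does not depend on $\gamma$ \cite{Amb,FM,S09}. It belongs to $L^p$ when both densities do, by the work of De Pascale, Evans and Pratelli \cite{DP1,DEP,DP2} and of Santambrogio \cite{S09}. Dweik \cite{Dw} extended this to the Lorentz spaces. Below the exponent $d'=d/(d-1)$ no assumption on $\nu$ is needed: by \cite[Proposition 2.3]{Dw} and its proof,
\begin{equation}\label{known}
\|\sigma\|_{p,q}\leq C(p,q,\Omega)\,\|f\|_{p,q},\qquad1<p<d',\quad1\leq q\leq\infty.
\end{equation}

The proofs in \cite{S09,Dw} use an \emph{atomic approximation} of $\nu$, by which we mean a sequence of finitely supported probability measures $\nu_n\rightharpoonup\nu$ on $\Omega$. In \cite{Dw}, $\nu_n$ is the projection of $\nu$ on a grid. One estimates the transport density $\sigma_n$ between $\mu$ and $\nu_n$, and concludes from
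\begin{equation}\label{lsc}
\sigma_n\rightharpoonup\sigma,\qquad\|\sigma\|_{p,q}\leq\liminf_n\|\sigma_n\|_{p,q}.
\end{equation}
The same approximation underlies semi-discrete numerical methods, for which Hartmann and Schuhmacher \cite{HS} record the weak subsequential convergence of the optimal plans $\gamma_n$. Recent work on perturbations of (KP) concerns the plans as well, for instance the instability of the ray-monotone plan \cite{Gw} and the entropic selection \cite{NZ}. We know of no study of the strong convergence of $\sigma_n$.

Our purpose is to decide whether anything is lost in \eqref{lsc}. \emph{Does $\sigma_n$ converge to $\sigma$ in the norm in which it is estimated, at least for smooth data and well placed atoms?} We show that it does not. If $f\in L^{p,q}(\Omega)$ with $1<p<d'$ and $1\leq q<\infty$, then for every atomic approximation
$$\nu\ll\Leb,\quad\nu\neq\mu\quad\Longrightarrow\quad\|\sigma\|_{p,q}<\liminf_n\|\sigma_n\|_{p,q}.$$
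Moreover, no subsequence of $(\sigma_n)_n$ converges in measure on any non-negligible part of $\{\sigma>0\}$ (Proposition \ref{ac}). For an arbitrary target we prove that
\begin{align*}
&\sigma_n\to\sigma\mbox{ in measure for one atomic approximation}\\
&\qquad\Longleftrightarrow\ \sigma_n\to\sigma\mbox{ in $L^{p,q}$ for all sequences }\nu_n\rightharpoonup\nu\quad\Longleftrightarrow\quad\nu\mbox{ is focusing}
\end{align*}
(Proposition \ref{criterion}). The last condition says that all the mass met by the flow is carried to the ends of the rays, and that the rays converge there like the radii of a sphere.

We also measure the defect. If $\gamma_n\rightharpoonup\gamma$, then
\begin{equation}\label{intro}
\lim_n\|\sigma_n-\sigma\|_{L^1}=2\int_{\Omega\times\Omega}\Haus^1\big(\{z\in[x,y):\,S_{x,y}(z)>\sigma(z)\}\big)\dd\gamma(x,y),
\end{equation}
where
\begin{equation}\label{S}
S_{x,y}(z):=|z-y|^{1-d}\int_{[x,z]}f(\zeta)\,|\zeta-y|^{d-1}\dd\Haus^1(\zeta).
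\end{equation}
This is a special case of a formula for the whole limit distribution of $\sigma_n$ (Proposition \ref{limit}). We do not determine which optimal plan $\gamma$ a given approximation produces. When $\mu$ and $\nu$ have disjoint supports this affects \eqref{intro} only by a bounded factor: all atomic approximations have an error comparable to one explicit geometric quantity, and no weakly convergent sequence of targets does worse (Propositions \ref{twosided} and \ref{separated}).

The defect is present even when (KP) has a unique solution and the optimal maps converge. If the unit square is projected onto one of its sides, then $\|\sigma\|_{L^1}=1/2$, while
$$\|\sigma_n-\sigma\|_{L^1}\to2-\frac{\pi}{2}\qquad\mbox{for every atomic approximation.}$$

\section{Oscillations of the transport density}
We write $k=d-1$ and $L=\operatorname{diam}\Omega$, and we fix a Borel representative $f\geq0$ of the source density. The transport density from $\mu$ to a target $\nu'$ is denoted by $\sigma[\nu']$, so that $\sigma=\sigma[\nu]$ and $\sigma_n=\sigma[\nu_n]$. We only assume $f\in L^1(\Omega)$, except in assertions about Lorentz norms, where we assume
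\begin{equation}\label{range}
f\in L^{p,q}(\Omega),\qquad1<p<d',\qquad1\leq q<\infty.
\end{equation}
These norms, and the facts we need on transport rays, are recalled in Section \ref{Appendix}.

The proofs in \cite{S09,Dw} exploit the star-shaped cells of the semi-discrete problem. We use the cells to write $\Leb$ as a superposition of infinitesimal cones, on each of which $\sigma_n$ is explicit. This structure survives in the limit, and we then compare the cones with the transport rays that contain them. We begin with two consequences of \eqref{known}.

\begin{lemma}\label{soft}
Let $\nu_n\rightharpoonup\nu$ be probability measures on $\Omega$, not necessarily atomic.
\begin{itemize}
\item[(a)] The sequence $(\sigma_n)_n$ is equi-integrable and converges to $\sigma$ weakly in $L^1$. If it converges in measure, then it converges to $\sigma$ in $L^1$ and, under \eqref{range}, in $L^{p,q}$.
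\item[(b)] There is an atomic approximation $(\nu_n')_n$ of $\nu$ with $\|\sigma[\nu_n']-\sigma\|_{L^1}\geq\|\sigma_n-\sigma\|_{L^1}-1/n$.
\end{itemize}
\end{lemma}
\begin{proof}
Split an optimal plan from $\mu$ to $\nu_n$ according to whether $f(x)\leq M$ or $f(x)>M$. Each part is optimal between its marginals. Hence $\sigma_n=\sigma_n^1+\sigma_n^2$, where $\|\sigma_n^1\|_{L^r}\leq C_rM$ for $1<r<d'$, and
$$\|\sigma_n^2\|_{L^1}\leq L\|f\one_{\{f>M\}}\|_{L^1},\qquad\|\sigma_n^2\|_{p,q}\leq C\|f\one_{\{f>M\}}\|_{p,q}.$$
The right-hand sides tend to $0$ as $M\to\infty$. This gives equi-integrability and, taking $r>p$, it gives $\sup_n\|\sigma_n\one_B\|_{p,q}\to0$ as $\Leb(B)\to0$. Weak limits of optimal plans are optimal \cite[Lemma 2.2]{Dw}, so \eqref{def} and the uniqueness of $\sigma$ yield $\sigma_n\rightharpoonup\sigma$. The rest of (a) follows by estimating $\sigma_n-\sigma$ separately on $\{|\sigma_n-\sigma|>\varepsilon\}$ and on its complement.

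For (b), apply (a) to an atomic approximation of each $\nu_n$ and use the weak lower semicontinuity of the $L^1$ norm.
\end{proof}

For $(b,y,s)\in\Omega\times\Omega\times(0,1]$, set
$$X(b,y,s)=y+s(b-y),\qquad\Sigma(b,y,s)=|b-y|\,s^{-k}\int_s^1f(X(b,y,r))\,r^k\dd r.$$
Thus $\Sigma=S_{b,y}(X)$ if $b\neq y$, and $\Sigma=0$ if $b=y$. To a finite measure $\eta$ on $\Omega\times\Omega$ we associate $m_\eta=\eta\otimes(d\,s^{k}\dd s)$. We call $\eta$ a \emph{conical decomposition} if $X_\#m_\eta=\Leb|_\Omega$, and we say that it \emph{generates} the plan $(X,y)_\#(f(X)\cdot m_\eta)$.

We first treat a finitely atomic target. The cells below are classical \cite{GKPR,HS}, and so is the computation of $\sigma$ by integration along rays \cite{EG,FM}.

\begin{proposition}\label{atomic}
If $\nu$ is finitely atomic, then the optimal plan is unique. It is generated by a conical decomposition $\eta$ such that $\sigma(X)=\Sigma$ holds $m_\eta$-a.e.
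\end{proposition}
\begin{proof}
Let $y_1,\dots,y_N$ be the atoms, let $u$ be a Kantorovich potential, and put
$$\Omega_i=\{x\in\Omega:\ |x-y_i|+u(y_i)\leq|x-y_j|+u(y_j)\ \mbox{ for all }j\}.$$
These compact sets cover $\Omega$, and their pairwise intersections are negligible because $d\geq2$. An optimal plan is concentrated on $\bigcup_i\Omega_i\times\{y_i\}$, so it equals $\sum_i\mu|_{\Omega_i}\otimes\delta_{y_i}$. By the triangle inequality $\Omega_i$ is star-shaped with respect to $y_i$, say
$$\Omega_i=\{y_i+t\omega:\ \omega\in\mathbb{S}^{d-1},\ 0\leq t\leq\varrho_i(\omega)\}.$$
Let $\eta$ be the sum over $i$ of the images of $d^{-1}\varrho_i(\omega)^d\dd\omega$ under $\omega\mapsto(y_i+\varrho_i(\omega)\omega,y_i)$. Polar coordinates give $(X,y)_\#m_\eta=\sum_i\Leb|_{\Omega_i}\otimes\delta_{y_i}$. Hence $\eta$ is a conical decomposition which generates the optimal plan. For $\psi\in C(\Omega)$, \eqref{def} and Fubini's theorem give
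$$\int\psi\dd\sigma=\sum_i\int_{\mathbb{S}^{d-1}}\int_0^{\varrho_i(\omega)}\psi(y_i+t\omega)\bigg(\int_t^{\varrho_i(\omega)}f(y_i+r\omega)\,r^k\dd r\bigg)\dd t\dd\omega.$$
So $\sigma(y_i+t\omega)$ is $t^{-k}$ times the inner integral, which means that $\sigma(X)=\Sigma$.
\end{proof}

In particular, near an atom $\sigma$ grows like $t^{-k}$ in a non-negligible set of directions. It lies in no $L^{p,q}$ with $p\geq d'$ and $q<\infty$, which explains the range of $p$ in \eqref{range}.

Now let $\nu$ be arbitrary. The next proposition identifies the Young measure of $(\sigma_n)_n$. Its hypothesis on the plans always holds along a subsequence.

\begin{proposition}\label{limit}
Let $(\nu_n)_n$ be an atomic approximation of $\nu$ whose optimal plans satisfy $\gamma_n\rightharpoonup\gamma$. Then $\gamma$ is generated by a conical decomposition $\eta$ with the following property. If $\varphi$ is a bounded Borel function on $\Omega\times[0,\infty)$ and $\Phi(z,\lambda)=\int_0^\lambda\varphi(z,t)\dd t$, then
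\begin{equation}\label{young}
\lim_n\int_\Omega\Phi(z,\sigma_n(z))\dd z=\int\Phi(X,\Sigma)\dd m_\eta=\int\!\!\int_{[x,y]}\varphi(z,S_{x,y}(z))\dd\Haus^1(z)\dd\gamma(x,y).
\end{equation}
\end{proposition}
\begin{proof}
The decompositions $\eta_n$ given by Proposition \ref{atomic} all have mass $\Leb(\Omega)$. Along a subsequence $\eta_n\rightharpoonup\eta$, and then $m_{\eta_n}\to m_\eta$ against bounded continuous functions. Hence $\eta$ is a conical decomposition. Approximating $f$ in $L^1$ by continuous functions shows that it generates $\gamma$.

The first equality in \eqref{young} says that $\int\Phi(X,\Sigma)\dd m_{\eta_n}\to\int\Phi(X,\Sigma)\dd m_\eta$. We reduce it to the case of a bounded continuous integrand by three approximations, each uniform over all conical decompositions.

First, replace $f$ in the definition of $\Sigma$ by a continuous $\tilde f\geq0$. The new function $\tilde\Sigma$ satisfies
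$$\int|\Sigma-\tilde\Sigma|\dd m_\eta\leq L\int|f-\tilde f|(X)\dd m_\eta=L\|f-\tilde f\|_{L^1},$$
and $\Phi$ is uniformly Lipschitz in $\lambda$. Second, $\tilde\Sigma\leq Cs^{-k}$, so replacing $\varphi$ by $\varphi\one_{\{t\leq M\}}$ produces an error at most $C'\int_0^1(Cs^{-k}-M)_+s^k\dd s$, which tends to $0$ as $M\to\infty$. Third, replacing $\varphi\one_{\{t\leq M\}}$ by a continuous function with compact support produces an error at most equal to their distance in $L^1(\Omega\times\mathbb{R}^+)$, because $X_\#m_\eta=\Leb|_\Omega$. This proves the first equality along the subsequence.

For $\eta$-a.e.\ $(b,y)$ with $b\neq y$, the function $f\,|\cdot-y|^k$ is integrable on $[b,y]$. Fix such a pair and $z\in(b,y)$. As $x$ moves from $b$ to $z$, $S_{x,y}(z)$ decreases from $S_{b,y}(z)$ to $0$, absolutely continuously, at the rate $f(x)|x-y|^k|z-y|^{-k}$. A change of variables gives
$$|z-y|^k\,\Phi(z,S_{b,y}(z))=\int_{[b,z]}\varphi(z,S_{x,y}(z))\,f(x)|x-y|^k\dd\Haus^1(x).$$
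Integrate over $z\in[b,y]$, exchange the integrals in $x$ and $z$, and integrate against $d\,|b-y|^{-d}\dd\eta$ on $\{b\neq y\}$. This gives the second equality. The last member of \eqref{young} does not depend on the subsequence, so the whole sequence converges.
\end{proof}

The first equality in \eqref{young} persists if an integrable function of $z$ is added to $\Phi$. Taking $\varphi$ independent of $t$ and recalling \eqref{def}, we find that
\begin{equation}\label{mean}
\sigma(X)\mbox{ is the conditional mean of $\Sigma$ given $X$, with respect to $m_\eta$.}
\end{equation}
Consequently
\begin{equation}\label{error}
\lim_n\|\sigma_n-\sigma\|_{L^1}=\int|\Sigma-\sigma(X)|\dd m_\eta=2\int(\Sigma-\sigma(X))_+\dd m_\eta,
\end{equation}
and the choice $\varphi=\one_{\{t>\sigma(z)\}}$ proves \eqref{intro}.

\begin{remark}\label{square}
If (KP) has a unique solution, the limit \eqref{young} is the same for all atomic approximations. For example, let $\Omega=[0,1]^2$ and $f=1$, and let $\nu$ be the length measure on $\{0\}\times[0,1]$. Then $u(x)=x_1$ is a potential, the only optimal plan is the horizontal projection, and
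$$\sigma(z)=1-z_1,\qquad S_{x,y}(z)=\frac{x_1^2-z_1^2}{2z_1}.$$
The inequality $S_{x,y}(z)>\sigma(z)$ reads $x_1^2+(1-z_1)^2>1$. It holds on a set of pairs $(x_1,z_1)$ of area $1-\pi/4$, so \eqref{intro} equals $2-\pi/2$.
\end{remark}

To find out when \eqref{error} vanishes and how large it is, we work on one ray at a time. Fix any Kantorovich potential $u$ between $\mu$ and $\nu$. As explained in Section \ref{Appendix}, each open ray $R$ is identified with an interval $(\alpha,\beta)$ on which mass moves to the right. The Lebesgue measure disintegrates into measures $h(z)\dd z$ with respect to a measure $\Lambda$ on the set of rays, and $\gamma$ disintegrates into plans $\gamma_R$ from $\mu_R=fh\dd z$ to $\nu_R$. On almost every ray,
\begin{equation}\label{flux}
\sigma(z)h(z)=F(z):=\gamma_R(\{x\leq z<y\})=(\mu_R-\nu_R)((\alpha,z]),
\end{equation}
and
\begin{equation}\label{G}
G(z):=\frac{h(z)}{(\beta-z)^k}\quad\mbox{is positive, locally Lipschitz and non-decreasing.}
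\end{equation}
We put $\ell(z)=\beta-z$ on each open ray and $\ell=0$ elsewhere. To a pair $\alpha\leq a<y\leq\beta$ we attach the functions
$$w(z)=(y-z)^k,\qquad S(z)=S_{a,y}(z)=\frac1{w(z)}\int_a^zfw\dd x\qquad(a<z<y),$$
both extended by $0$ outside $(a,y)$.

\begin{lemma}\label{rays}
In the setting of Proposition \ref{limit}, there are sigma-finite measures $\eta_R$ on the pairs $\alpha\leq a<y\leq\beta$ such that, for every Borel $\psi\geq0$,
\begin{equation}\label{dis}
\int_{\{\Sigma>0\}}\psi(X,y,\Sigma)\dd m_\eta=\int\!\!\int\!\!\int\psi(z,y,S(z))\,w(z)\dd z\dd\eta_R(a,y)\dd\Lambda(R).
\end{equation}
For $\Lambda$-a.e.\ $R$ they have the following properties.
\begin{itemize}
\item[(a)] For $\eta_R$-a.e.\ pair, $0<S<\infty$ on $(a,y)$.
\item[(b)] The restriction of $\gamma_R$ to $\{x<y\}$ is $\int(fw\dd x)\otimes\delta_y\dd\eta_R$.
\item[(c)] For every $z\in R$, $\int w(z)\dd\eta_R\leq h(z)$ and $\int S(z)w(z)\dd\eta_R=F(z)$.
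\end{itemize}
\end{lemma}
\begin{proof}
For $\eta$-a.e.\ $(b,y)$, the function $\Sigma(b,y,\cdot)$ is finite, and it is positive exactly on an interval $(0,s_0)$ with $s_0=s_0(b,y)\in[0,1]$. When $s_0>0$, put $a=X(b,y,s_0)$. Let $\tilde\eta$ be the image of $s_0^d\cdot\eta$ under $(b,y)\mapsto(a,y)$. The map $(b,y,s)\mapsto(a,y,s/s_0)$ sends $m_\eta|_{\{\Sigma>0\}}$ to $m_{\tilde\eta}$ and preserves $X$, $y$ and $\Sigma$. Also, $f(X)=0$ a.e.\ on $\{\Sigma=0,\ b\neq y\}$. Therefore
\begin{equation}\label{tilde}
X_\#m_{\tilde\eta}\leq\Leb,\qquad(X,y)_\#(f(X)\cdot m_{\tilde\eta})=\gamma|_{\{x\neq y\}}.
\end{equation}
For $\tilde\eta$-a.e.\ $(a,y)$, the integral of $f$ over each initial part of $[a,y]$ is positive. Since $\gamma$ is optimal, \eqref{tilde} shows that $u(x)-u(y)=|x-y|$ for points $x$ arbitrarily close to $a$. Thus $[a,y]$ is contained in a transport ray.

By the inequality in \eqref{tilde}, the image of $\tilde\eta$ in the set of rays is at most $\Lambda$. We may therefore disintegrate $\tilde\eta=\int\tilde\eta_R\dd\Lambda$. The measures $\eta_R=d\,(y-a)^{-d}\cdot\tilde\eta_R$ satisfy \eqref{dis} and (a). By \eqref{tilde} and the uniqueness of disintegrations, they satisfy (b), and the inequality in (c) holds for a.e.\ $z$. It extends to every $z$ because its left-hand side is lower semicontinuous and $h$ is continuous. The equality in (c) follows from (b) and \eqref{flux}.
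\end{proof}

By \eqref{error} and Lemma \ref{rays}, we have $\lim_n\|\sigma_n-\sigma\|_{L^1}=\int E_R\dd\Lambda$, where
\begin{equation}\label{ER}
E_R:=2\int_R\int(S-\sigma)_+w\dd\eta_R\dd z=\int_R\bigg[\int|S-\sigma|\,w\dd\eta_R+\sigma\Big(h-\int w\dd\eta_R\Big)\bigg]\dd z.
\end{equation}
The key fact is that the weighted difference between $S$ and $\sigma$ is monotone along each cone.

\begin{lemma}\label{mono}
Fix a pair as in Lemma \ref{rays}(a). On $(a,y)$, set $g=h/w$ and $\Psi=(S-\sigma)w$. Then
\begin{equation}\label{dPsi}
\frac{g'}{g}\geq\kappa:=\frac{k(\beta-y)}{(y-z)(\beta-z)}\geq0\quad\mbox{a.e.},\qquad\mathrm{d}\Psi=\frac1g\dd\nu_R+\sigma w\,\frac{g'}{g}\dd z.
\end{equation}
In particular $\Psi$ is non-decreasing. If it vanishes at two points $z_1<z_2$, then $y=\beta$, $G$ is constant on $(z_1,z_2)$, and $\nu_R((z_1,z_2))=0$.
\end{lemma}
\begin{proof}
Since $g=G\,(\beta-z)^k(y-z)^{-k}$, we have $g'/g=G'/G+\kappa$, and \eqref{G} gives the inequality. Next, $\Psi(z)=\int_a^zfw\dd x-F(z)/g(z)$ is right-continuous, and $\mathrm{d}F=fh\dd z-\mathrm{d}\nu_R$. On differentiating, the two terms containing $f$ cancel, which gives the formula for $\mathrm{d}\Psi$.

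If $\Psi(z_1)=\Psi(z_2)=0$, then $\Psi=0$ and $\sigma=S>0$ on $(z_1,z_2)$. By \eqref{dPsi}, $\nu_R$, $G'$ and $\kappa$ all vanish there.
\end{proof}

For $\alpha<x\leq y\leq\beta$, we measure how far the rays near $[x,y]$ are from forming a cone with vertex $y$ by
$$e(x,y):=\int_x^y\bigg(1-\frac{h(x)\,(y-z)^k}{h(z)\,(y-x)^k}\bigg)\dd z,$$
and we put $e=0$ on the diagonal. For $x<z<y$, a direct computation gives
\begin{equation}\label{theta}
\theta:=\frac{(\beta-y)(z-x)}{(\beta-z)(y-x)}=1-\frac{(y-z)(\beta-x)}{(\beta-z)(y-x)}\in[0,1),\qquad\frac{h(x)(y-z)^k}{h(z)(y-x)^k}=(1-\theta)^k\,\frac{G(x)}{G(z)}.
\end{equation}
Hence the integrand in $e(x,y)$ lies in $[0,1]$. In the next statement, $\sigma$ is the representative given by \eqref{flux}.

\begin{proposition}\label{twosided}
Let $(\nu_n)_n$ be an atomic approximation of $\nu$ with $\gamma_n\rightharpoonup\gamma$. Then
$$\frac17\int e\dd\gamma\;\leq\;\lim_n\|\sigma_n-\sigma\|_{L^1}\;\leq\;2\int e\dd\gamma+2\int_{\{\sigma>0\}}\ell\dd\nu.$$
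\end{proposition}
\begin{proof}
It is enough to prove the corresponding bounds for $E_R$. For $x<z$ in $R$, set
$$K(x,z)=\Big(\frac{\beta-x}{\beta-z}\Big)^k,\qquad P(x,z)=\frac1{h(z)}\int_{\{a<x\}}w(z)\dd\eta_R.$$
When $a<x<z<y$, \eqref{theta} gives $K(x,z)w(z)=(1-\theta)^kw(x)\leq w(x)$. By Lemma \ref{rays}(c), it follows that
\begin{equation}\label{P}
P(x,z)\leq\frac{h(x)}{K(x,z)h(z)}=\frac{G(x)}{G(z)}\leq1.
\end{equation}

\emph{Step 1: the upper bound.} By \eqref{flux}, $F(z)\geq\int_a^zfh\dd x-\nu_R((a,z])$. Therefore
$$\Psi(z)\leq\int_a^zf(x)w(x)\Big(1-\frac{g(x)}{g(z)}\Big)\dd x+\frac{w(z)}{h(z)}\,\nu_R((a,z]).$$
The right-hand side is non-negative, so it also bounds $\Psi_+(z)$. Integrate in $z$ and against $\eta_R$. By Lemma \ref{rays}(b) and Fubini's theorem,
$$\frac12E_R\leq\int e\dd\gamma_R+\int_R\int_t^\beta P(t,z)\dd z\dd\nu_R(t).$$
The inner integral is at most $\ell(t)$. It vanishes if $F(t)=0$, because then $\eta_R(\{a<t<y\})=0$ by Lemma \ref{rays}(a) and (c). This proves the upper bound.

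For the lower bound, we use \eqref{theta} to write the integrand in $e$ as
$$\big[1-(1-\theta)^k\big]+(1-\theta)^k\big[1-G(x)/G(z)\big].$$
Let $\bar S=S_{a,\beta}$, so that $\bar S(z)w(z)=\int_a^z(1-\theta)^kfw\dd x$ and $\bar S\leq S$ on $(a,y)$. Lemma \ref{rays}(b) gives $\int e\dd\gamma_R=I+J$, where
$$I=\int\!\!\int_a^y(S-\bar S)\,w\dd z\dd\eta_R,\qquad J=\int_Rh(z)\int_\alpha^zf(x)K(x,z)P(x,z)\Big(1-\frac{G(x)}{G(z)}\Big)\dd x\dd z.$$

\emph{Step 2: $I\leq3E_R$.} Pairs with $y=\beta$ do not contribute to $I$, so fix a pair with $y<\beta$. Put
$$\chi_0(z)=\frac{(z-a)(y-z)}{y-a},\qquad\chi=\min\{\chi_0,1/\kappa\}.$$
We have $|\chi_0'|\leq1$. Where $1/\kappa\leq\chi_0$, we have $1/\kappa\leq y-z$, and so
$$|(1/\kappa)'|=\frac{(\beta-z)+(y-z)}{k(\beta-y)}\leq\frac{2}{\kappa\,(y-z)}\leq2.$$
Thus $\chi$ is $2$-Lipschitz, and it vanishes at $a$ and $y$. Integrating by parts against $(\chi-\varepsilon)_+$ and letting $\varepsilon\to0$, we get $\int\chi\dd\Psi\leq2\int|\Psi|\dd z$.

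For $a<x<z$ we have $(z-x)/(y-x)\leq(z-a)/(y-a)$. Hence
$$1-(1-\theta)^k\leq\min\{1,k\theta\}\leq\min\{1,\kappa(z)\chi_0(z)\}=\kappa(z)\chi(z),$$
which implies $S-\bar S\leq\kappa\chi S$. Using $Sw=\sigma w+\Psi$, \eqref{dPsi} and $\kappa\chi\leq1$, we obtain
$$\int_a^y(S-\bar S)\,w\dd z\leq\int_a^y\kappa\chi\,\sigma w\dd z+\int_a^y\kappa\chi\,\Psi\dd z\leq\int\chi\dd\Psi+\int_a^y|\Psi|\dd z\leq3\int_a^y|\Psi|\dd z.$$
It remains to integrate against $\eta_R$ and to use \eqref{ER}.

\emph{Step 3: $J\leq E_R+I$.} Fix $z\in R$. The measure $w(z)\eta_R/h(z)$ has mass at most $1$. Let $A$ be a random point of $[\alpha,z]$ whose law is the image of this measure under $(a,y)\mapsto a$, with the missing mass placed at $z$. Then $\mathbb{P}(A<x)=P(x,z)$ for $x<z$. Let $V=\int_A^zf(x)K(x,z)\dd x$, and let $(A',V')$ be an independent copy of $(A,V)$. Since $|V-V'|$ is the integral of $fK$ between $A$ and $A'$,
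$$\int_\alpha^zfKP(1-P)\dd x=\frac12\,\mathbb{E}|V-V'|\leq\mathbb{E}|V-\sigma(z)|.$$
Moreover,
$$h(z)\,\mathbb{E}|V-\sigma(z)|=\int|\bar S(z)-\sigma(z)|\,w(z)\dd\eta_R+\sigma(z)\Big(h(z)-\int w(z)\dd\eta_R\Big).$$
By \eqref{P}, $1-G(x)/G(z)\leq1-P(x,z)$. Integrating in $z$ and comparing with \eqref{ER}, we get $J\leq E_R+I$.

Altogether, $\int e\dd\gamma_R\leq2I+E_R\leq7E_R$.
\end{proof}

These bounds involve the limit plan, which may depend on the approximation. When the supports are disjoint, we can remove this dependence. Let $\beta(x)$ be the final point of the ray through $x$, and set
$$\mathcal{D}:=\int e(x,\beta(x))\dd\mu(x)+\int\ell\,\log\Big(1+\frac L\ell\Big)\dd\nu,$$
where the last integrand is $0$ if $\ell=0$.

\begin{proposition}\label{separated}
Suppose that $\rho:=\dist(\spt\mu,\spt\nu)>0$. There is a constant $C$, depending only on $d$ and $L/\rho$, such that every atomic approximation of $\nu$ satisfies
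$$C^{-1}\mathcal{D}\leq\liminf_n\|\sigma_n-\sigma\|_{L^1}\leq\limsup_n\|\sigma_n-\sigma\|_{L^1}\leq C\,\mathcal{D}.$$
The last inequality holds for every sequence of probability measures $\nu_n\rightharpoonup\nu$ on $\Omega$.
\end{proposition}
\begin{proof}
Let $\alpha<x<y\leq\beta$ with $y-x\geq\rho$. Write $\ell=\beta-y$ and $H=\ell\log(1+L/\ell)$. Since $\ell\leq L$, we have $\ell\leq2H$. As a function of $z\in(x,y)$, $\theta$ is the product of the two non-decreasing functions $\ell/(\beta-z)$ and $(z-x)/(y-x)$. The second is at most $1$ and has mean $1/2$. Chebyshev's integral inequality and the concavity of the logarithm give
$$\frac{\rho}{2L}\,H\leq\frac\ell2\log\Big(1+\frac{y-x}{\ell}\Big)\leq\int_x^y\theta\dd z\leq H.$$
By \eqref{theta}, the integrand in $e(x,y)$ lies between $\max\{\theta,1-G(x)/G(z)\}$ and $k\theta+1-G(x)/G(z)$. Since $e(x,\beta)=\int_x^\beta(1-G(x)/G(z))\dd z$, we deduce that
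$$\max\Big\{\frac{\rho}{2L}H,\ e(x,\beta)-2H\Big\}\leq e(x,y)\leq e(x,\beta)+kH.$$
Thus $e(x,y)$ is comparable to $e(x,\beta(x))+H$, the sum of a function of $x$ and a function of $y$. So $\int e\dd\gamma$ is comparable to $\mathcal{D}$ for every optimal plan $\gamma$. Also, $\int\ell\dd\nu\leq2\mathcal{D}$. We conclude by applying Proposition \ref{twosided} to the subsequences along which $\gamma_n$ converges. The last assertion follows from Lemma \ref{soft}(b).
\end{proof}

\begin{remark}
If $\nu$ is a translate of $\mu$, we can take $u$ linear. Then $h$ is constant on each ray and $e(x,y)=\frac{d-1}{d}|x-y|$. By Proposition \ref{twosided}, whether or not the supports overlap, every atomic approximation satisfies
$$\liminf_n\|\sigma_n-\sigma\|_{L^1}\geq\frac1{14}\|\sigma\|_{L^1}.$$
For an example with a small defect, let $\Omega$ be the unit ball, $\mu$ uniform on $\{1/2\leq|x|\leq1\}$, and $\nu$ uniform on $\{|y|\leq\varepsilon\}$ with $\varepsilon\leq1/4$. Here $u(x)=|x|$, $e(x,\beta(x))=0$ and $\ell(y)=|y|$. By Proposition \ref{separated}, the asymptotic error of every atomic approximation is of exact order $\varepsilon\log(1/\varepsilon)$.
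\end{remark}

We can now describe the targets for which there is no defect.

\begin{definition}
The target $\nu$ is \emph{focusing} for $\mu$ if, on $\Lambda$-a.e.\ ray $(\alpha,\beta)$, there is $c\in[\alpha,\beta]$ such that
$$F=0\ \mbox{ on }(\alpha,c),\qquad\nu_R((c,\beta))=0,\qquad\frac{h(z)}{(\beta-z)^{d-1}}\ \mbox{ is constant on }(c,\beta).$$
\end{definition}

Thus the mass before $c$ stays at rest and the mass after $c$ goes to the end of the ray. Where $u$ is smooth we have $h'/h=-\Delta u$, and the third condition reads $\Delta u=(d-1)/\ell$, as for the distance to a point. The next result shows in particular that the definition does not depend on the choice of $u$.

\begin{proposition}\label{criterion}
For any probability measure $\nu$ on $\Omega$, the following are equivalent.
\begin{itemize}
\item[(i)] For some atomic approximation of $\nu$, $(\sigma_n)_n$ converges in measure.
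\item[(ii)] The target $\nu$ is focusing.
\item[(iii)] For every sequence of probability measures $\nu_n\rightharpoonup\nu$ on $\Omega$, $\sigma_n\to\sigma$ in $L^1(\Omega)$.
\end{itemize}
Under \eqref{range}, they are also equivalent to each of the following.
\begin{itemize}
\item[(iv)] For every sequence of probability measures $\nu_n\rightharpoonup\nu$ on $\Omega$, $\sigma_n\to\sigma$ in $L^{p,q}(\Omega)$.
\item[(v)] For some atomic approximation of $\nu$, $\liminf_n\|\sigma_n\|_{p,q}\leq\|\sigma\|_{p,q}$.
\end{itemize}
\end{proposition}
\begin{proof}
(i)$\Rightarrow$(ii). We may assume that $\gamma_n\rightharpoonup\gamma$. By Lemma \ref{soft}(a), $E_R=0$ for a.e.\ $R$. On such a ray, \eqref{ER} and Lemma \ref{mono} show that for $\eta_R$-a.e.\ pair we have $y=\beta$, $G$ is constant on $(a,\beta)$, and $\nu_R((a,\beta))=0$. Let $c$ be the $\eta_R$-essential infimum of $a$, with $c=\beta$ if $\eta_R=0$. Then $G$ is constant on $(c,\beta)$ and $\nu_R((c,\beta))=0$. By Lemma \ref{rays}(c), $F=0$ on $(\alpha,c)$.

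(ii)$\Rightarrow$(iii). By Lemma \ref{soft}(b) and compactness, it suffices to consider an atomic approximation with $\gamma_n\rightharpoonup\gamma$. Since $F=0$ on $(\alpha,c)$, $\gamma_R$-a.e.\ pair with $x<y$ has $x\geq c$. It then has $y=\beta$, because $\nu_R((c,\beta))=0$. As $G$ is constant on $(c,\beta)$, we get $\int e\dd\gamma_R=0$. The function $F$ is non-negative and has no upward jumps, so $\{F>0\}\subset(c,\beta)$, which is $\nu_R$-negligible. The upper bound in Proposition \ref{twosided} is therefore zero.

The implications (iii)$\Rightarrow$(i) and (iv)$\Rightarrow$(v) are immediate, and (iii)$\Rightarrow$(iv) is contained in Lemma \ref{soft}(a).

(v)$\Rightarrow$(i). Pass to a subsequence which attains the lower limit and along which $\gamma_n\rightharpoonup\gamma$. By \eqref{young}, \eqref{mean} and Jensen's inequality, for every $\lambda\geq0$,
$$\lim_n\int_\Omega(\sigma_n-\lambda)_+\dd z=\int(\Sigma-\lambda)_+\dd m_\eta\geq\int_\Omega(\sigma-\lambda)_+\dd z.$$
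These functions of $\lambda$ are equi-Lipschitz, so the convergence is locally uniform. Formula \eqref{K} then gives $\sigma_n^{**}\to\Sigma^{**}\geq\sigma^{**}$ pointwise. By Fatou's lemma and (v), $\|\Sigma\|_{p,q}\leq\|\sigma\|_{p,q}$, which is finite by \eqref{known}. Since $q<\infty$, this forces $\Sigma^{**}=\sigma^{**}$, so $\Sigma$ and $\sigma(X)$ have the same distribution. Equality therefore holds in the conditional Jensen inequality for the strictly convex function $\sqrt{1+\lambda^2}$. Hence $\Sigma=\sigma(X)$ a.e., and \eqref{error} gives (i).
\end{proof}

\begin{remark}
The focusing targets are exactly the points at which $\nu\mapsto\sigma[\nu]$ is continuous from the weak topology to $L^1$, so they form a $G_\delta$ set. This set is dense, because a finitely atomic target satisfies (i) with a constant sequence. Atomless measures with full support are residual too. Thus a Baire-generic target is focusing although it has no atoms.
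\end{remark}

We end with absolutely continuous targets, for which the convergence fails on every part of the region where transport takes place.

\begin{proposition}\label{ac}
Suppose that $\nu\ll\Leb$ and $\nu\neq\mu$. Then every atomic approximation of $\nu$ satisfies
\begin{equation}\label{nowhere}
\lim_{\varepsilon\to0}\ \limsup_n\ \Leb\big(\{\sigma>0\}\cap\{|\sigma_n-\sigma|\leq\varepsilon\}\big)=0.
\end{equation}
No subsequence of $(\sigma_n)_n$ converges in measure on a non-negligible subset of $\{\sigma>0\}$. Under \eqref{range}, there is $c_0>0$, independent of the atomic approximation, such that
$$\liminf_n\|\sigma_n\|_{p,q}\geq\|\sigma\|_{p,q}+c_0.$$
\end{proposition}
\begin{proof}
If \eqref{nowhere} fails, there are $\tau>0$, $\varepsilon_j\to0$ and $n_j\to\infty$ for which the sets in \eqref{nowhere} have measure at least $\tau$. We may assume that $\gamma_{n_j}$ converges. Apply the first equality in \eqref{young} to
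$$\Phi(z,\lambda)=\one_{\{\sigma>0\}}(z)\,\big(1-|\lambda-\sigma(z)|/\varepsilon\big)_+,$$
and then let $\varepsilon\to0$. This gives $m_\eta(\{\Sigma=\sigma(X)>0\})\geq\tau$.

On the other hand, the endpoints of the rays are $\nu$-negligible, so $\nu_R(\{\beta\})=0$ for a.e.\ $R$. By Lemma \ref{rays}(a) and (b), $y<\beta$ for $\eta_R$-a.e.\ pair. Lemma \ref{mono} then shows that $S=\sigma$ at no more than one point of $(a,y)$. By \eqref{dis}, $m_\eta(\{\Sigma=\sigma(X)>0\})=0$. This contradiction proves \eqref{nowhere}.

If a subsequence converges in measure on a set $B\subset\{\sigma>0\}$, its limit there is $\sigma$, by equi-integrability and weak convergence. Then \eqref{nowhere} gives $\Leb(B)=0$.

Since $\nu\neq\mu$, the set $\{\sigma>0\}$ is not negligible. So (i) fails in Proposition \ref{criterion}, and (v) fails with it. If no constant $c_0$ existed, a diagonal argument would produce an atomic approximation satisfying (v).
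\end{proof}

\section{Appendix: Transport rays and Lorentz norms}\label{Appendix}
Let $u$ be a $1$-Lipschitz function on $\Omega$, and let $\mathcal{T}$ be the union of the relative interiors of its transport rays. A point of $\mathcal{T}$ lies on only one ray (see \cite[Chapter 3]{Sbook}). We denote by $\Lambda$ the image of $\Leb|_{\mathcal{T}}$ under the map which sends a point to its ray. The coordinate $-u$ identifies each open ray $R$ isometrically with an interval $(\alpha,\beta)$.

\begin{theorem}
The endpoints of the transport rays form an $\Leb$-negligible set. There is a Borel function $h$ on $\mathcal{T}$ such that
$$\int_{\mathcal{T}}\psi\dd\Leb=\int\!\!\int_R\psi\,h\dd\Haus^1\dd\Lambda(R)\qquad\mbox{for every Borel }\psi\geq0,$$
and $h^{1/(d-1)}$ is positive and concave on $\Lambda$-a.e.\ open ray.
\end{theorem}
\begin{proof}
For the endpoints and the absolute continuity along rays, we refer to \cite{CFM,Amb}. The concavity is the localization of the curvature-dimension condition $CD(0,d)$, which $(\Omega,|\cdot|,\Leb)$ satisfies; see \cite{Kl} and \cite[Sections 3 and 4]{CM}.
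\end{proof}

Property \eqref{G} follows from this concavity. Now let $u$ be a Kantorovich potential between $\mu$ and $\nu$, and let $\gamma$ be an optimal plan. Since the endpoints are $\mu$-negligible, the part of $\gamma$ with $x\notin\mathcal{T}$ lies on the diagonal. The remaining part can be written as $\int\gamma_R\dd\Lambda$, where $\gamma_R$ is concentrated on $\{\alpha<x\leq y\leq\beta\}$ and has first marginal $\mu_R=fh\dd z$.

The second marginal $\nu_R$ does not depend on $\gamma$. Indeed, its restriction to the open ray is determined by $\nu|_{\mathcal{T}}=\int\nu_R|_R\dd\Lambda$, and its mass at $\beta$ is then determined by the mass of $\mu_R$. Finally, \eqref{def} and Fubini's theorem give $\sigma=\int F\,\Haus^1|_R\dd\Lambda$ with $F(z)=\gamma_R(\{x\leq z<y\})$. We may therefore take $\sigma=0$ outside $\mathcal{T}$ and $\sigma=F/h$ on almost every ray, which is \eqref{flux}.

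\begin{definition}
Let $v\geq0$ be integrable on a finite measure space, let $v^*$ be its decreasing rearrangement, and let $v^{**}(t)=t^{-1}\int_0^tv^*(s)\dd s$. For $1<p<\infty$ and $1\leq q\leq\infty$, the space $L^{p,q}$ is normed by
$$\|v\|_{p,q}=\big\|t^{1/p}\,v^{**}(t)\big\|_{L^q(\mathbb{R}^+,\,\mathrm{d}t/t)},$$
and the norm of a signed function is that of its absolute value.
\end{definition}

This norm is equivalent to the quasinorm defined with $v^*$ in place of $v^{**}$, and to the $L^p$ norm when $q=p$. We have also used the formula
\begin{equation}\label{K}
t\,v^{**}(t)=\min_{\lambda\geq0}\Big\{\lambda t+\int(v-\lambda)_+\Big\},
\end{equation}
in which the minimum is attained at $\lambda=v^*(t)\leq\|v\|_{L^1}/t$. These facts can be found in \cite{BS}.

\end{document}
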